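\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cs}{{\mathcal S}}
\newcommand{\eins}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Quantum Sanov's Theorem and Arbitrarily Varying Sources from the Inequalities of Markov and Chebyshev}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the quantum Sanov theorem and of N\"otzel's extension to arbitrarily varying sources, for finite-dimensional systems and an i.i.d.\ alternative $\sigma^{\otimes n}$, strong converse included. One explicit test serves both problems, and its two errors are bounded by the inequalities of Markov and Chebyshev. The proof uses no representation theory, types, pinching, nets or entropy inequalities. For invertible $\sigma$ it determines the exponent at block length $n$ up to $O(n^{-1/2})$, uniformly in the null hypothesis. For singular $\sigma$ the relative entropy has to be minimized over the closure of the relevant set of states, and an example shows that the closure cannot be omitted.
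\end{abstract}

\section{Introduction}
The quantum Stein's Lemma of Hiai and Petz \cite{hp} and Ogawa and Nagaoka \cite{on} concerns tests that accept $\rho^{\otimes n}$ with a prescribed probability. It says that the best such tests accept $\sigma^{\otimes n}$ with probability $2^{-nD(\rho\|\sigma)+o(n)}$. Bjelakovi\'c and Siegmund-Schultze \cite{bs} proved it from the law of large numbers. We show that an unknown state, even one that changes from site to site, can be handled at almost no extra cost.

The case of an unknown i.i.d.\ state is called the quantum Sanov theorem. Hayashi \cite{h01,h02} obtained it by representation theory. Bjelakovi\'c et al.\ \cite{b05,b08} derived it from Stein's Lemma with the help of universal typical subspaces, and Mosonyi \cite{mos} from inequalities for R\'enyi divergences and finite approximations of the null hypothesis. N\"otzel \cite{noe} proved it together with its analogue for arbitrarily varying sources, using Schur--Weyl duality, spectrum estimation, a robustification argument and approximation by polytopes.

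Later work treats more general problems. Regularized formulas for two composite hypotheses are given in \cite{fff,lami}. Girardi, Lee, Hayashi and Lami \cite{glhl} cover both kinds of null hypothesis through a Wasserstein-robust generalized Stein's Lemma. Bergh and LaRacuente \cite{bl} cover a large class of correlated sources through weak Schur sampling and de Finetti measures. Datta \cite{datta} gives an elementary argument for weakly almost i.i.d.\ sources, with a test that depends on one known reference state.

\medskip
Let $\sigma\in\cs(\mathbb C^d)$ be a state, let $\nu\in(0,1)$, and let $\Delta=(\mathfrak S_n)_{n\in\mathbb N}$ be a sequence of sets $\mathfrak S_n\subset\cs((\mathbb C^d)^{\otimes n})$. The optimal type two error is
\begin{align}\label{eq:beta}
\beta_{n,\nu}(\Delta,\sigma):=\min_{0\le A\le\eins}\big\{\tr(A\sigma^{\otimes n}):\ \tr(A\omega)\ge1-\nu\ \text{ for all }\omega\in\mathfrak S_n\big\}.
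\end{align}
We prove the main result of \cite{noe} (Theorem 1 there) in the following form.

\begin{theorem}\label{thm:main}
Let $\sigma\in\cs(\mathbb C^d)$ and let $\mathfrak S\subset\cs(\mathbb C^d)$ be nonempty. Suppose that either
\begin{enumerate}
\item[(i)] $\mathfrak S_n=\{\rho^{\otimes n}:\rho\in\mathfrak S\}$ for all $n$, and $K:=\mathfrak S$, or
\item[(ii)] $\mathfrak S_n=\{\rho_1\otimes\dots\otimes\rho_n:\rho_i\in\mathfrak S\}$ for all $n$, and $K:=\conv(\mathfrak S)$.
\end{enumerate}
Then, with $\overline K$ the closure of $K$,
\begin{align}\label{eq:main}
\forall\,\nu\in(0,1):\qquad\lim_{n\to\infty}\frac1n\log\beta_{n,\nu}(\Delta,\sigma)=-\inf_{\rho\in\overline K}D(\rho\|\sigma).
\end{align}
If $\sigma$ is invertible or $\mathfrak S$ is closed, $\overline K$ may be replaced by $K$.
\end{theorem}

\begin{remark}
In \cite{noe} the formula is stated with $K$, and the proof is written out for invertible $\sigma$. For singular $\sigma$ and non-closed $\mathfrak S$ the formula with $K$ can fail (Section \ref{sec:example}). Since \eqref{eq:main} determines the limit in all cases, it gives the formula with $K$ whenever that formula is true.
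\end{remark}

The idea is to imitate the classical test that compares a mixture likelihood ratio with a threshold. Let $\sigma$ be invertible, let $\Omega$ be the uniform mixture of all states $\tau^{\otimes n}$, and let $Q_k$ project onto the eigenspaces of $\sigma^{\otimes n}$ with eigenvalue at most $2^{-k}$. Our substitute for the ratio $\Omega/\sigma^{\otimes n}$ is
\begin{align*}
X=\sum_{k\in\mathbb Z}2^k\,Q_k\,\Omega\,Q_k.
\end{align*}
Its mean under $\sigma^{\otimes n}$ is at most $2$, so Markov's inequality bounds the type two error. For the type one error, consider $\rho_1\otimes\dots\otimes\rho_n$ and put $\rho=\frac1n\sum_i\rho_i$. Every summand of $X$ is positive and monotone in $\Omega$. We may therefore keep a single $k$ and, at polynomial cost, replace $\Omega$ by $\rho^{\otimes n}$. What remains is a problem about a known state, which Chebyshev's inequality settles. Only the average $\rho$ enters, so cases (i) and (ii) have the same proof, whether $\mathfrak S$ is finite or not.

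Several ingredients are borrowed, although we prove all that Theorem \ref{thm:main} needs. Multiplying typical projections of $\rho^{\otimes n}$ and $\sigma^{\otimes n}$ is the method of \cite{bs}, also used in \cite{datta}, and our converse is a condensed form of the one in \cite{bs}. Slicing the spectrum of the alternative appears in \cite{b08}. Thresholding a sum of tests is the idea behind the quantum OR bound of \cite{hlm}. States that dominate all $\rho^{\otimes n}$ up to a polynomial factor are known from \cite{ckr,h09}, and are combined with pinching for hypothesis testing in \cite{ht}. The scaling argument by which we obtain this domination is that of Blum and Kalai \cite{bk} for universal portfolios. Our contribution is the test built from $X$ and the resulting joint proof of (i) and (ii).

\medskip\noindent
\emph{Outline.} Section \ref{sec:notation} fixes notation and Section \ref{sec:prelim} proves two lemmas. Section \ref{sec:results} states bounds for finite $n$. These bounds and Theorem \ref{thm:main} are proved in Section \ref{sec:proofs}. Section \ref{sec:example} contains the example concerning the closure.

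\section{Notation}\label{sec:notation}
Hilbert spaces are finite-dimensional and $\cs(\mathcal H)$ is the set of density operators on $\mathcal H$. Logarithms have base two, and $\log\beta_{n,\nu}=-\infty$ if $\beta_{n,\nu}=0$. For an operator $M\ge0$ we take $\log M$ on the support of $M$ and extend it by zero. For a state $\rho$ and an operator $\sigma\ge0$, not necessarily of trace one,
\begin{align*}
D(\rho\|\sigma):=\tr(\rho\log\rho)-\tr(\rho\log\sigma)\quad\text{if }\supp\rho\subset\supp\sigma,
\end{align*}
and $D(\rho\|\sigma):=\infty$ otherwise. Spectral projections are written $\{M\le t\}$ and $\{M>t\}$. The \emph{average} of a product state $\rho_1\otimes\dots\otimes\rho_n$ is $\frac1n\sum_i\rho_i$. Expanding $(A+(B-A))^{\otimes n}$ shows that $0\le A\le B$ implies $A^{\otimes n}\le B^{\otimes n}$.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Each state $\omega$ defines a seminorm
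\begin{align*}
\|A\|_\omega:=\|A\omega^{1/2}\|_2=\sqrt{\tr(A^*A\,\omega)},
\end{align*}
which satisfies $\|BA\|_\omega\le\|B\|\,\|A\|_\omega$ and $\|B\|_\omega\le\|B\|$. Finally,
\begin{align*}
c_\sigma:=\sqrt{2d}+\|\log\sigma\|.
\end{align*}

\section{Definitions and preliminary results}\label{sec:prelim}
Fix $n\in\mathbb N$ and $u>0$. Given a state $\rho$ and an operator $\sigma\ge0$ on $\mathbb C^d$ with $\supp\rho\subset\supp\sigma$, put
\begin{align*}
a:=-n\tr(\rho\log\rho),\qquad b:=-n\tr(\rho\log\sigma),
\end{align*}
so that $b-a=nD(\rho\|\sigma)$. Define the spectral projections
\begin{align}\label{eq:PQ}
P:=\{2^{-a-u}\le\rho^{\otimes n}\le2^{-a+u}\},\qquad Q:=\{2^{-b-u}\le\sigma^{\otimes n}\le2^{-b+u}\}.
\end{align}

\begin{lemma}\label{lem:typ}
Let $\omega=\rho_1\otimes\dots\otimes\rho_n$ have average $\rho$. For every projection $Q'\ge Q$ and every operator $B$ with $\|B\|\le1$,
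\begin{align*}
\|B\|_\omega\le\|BQ'P\|_\omega+c_\sigma\sqrt n/u.
\end{align*}
\end{lemma}
\begin{proof}
Let $M$ be $\rho$ or $\sigma$. Since $\rho_i\le n\rho$, every $\rho_i$ is supported in $\supp M$. Measure each site of $\omega$ in an eigenbasis of $M$, and let $Y_i$ be the logarithm of the eigenvalue found at site $i$. The $Y_i$ are independent. Their sum has mean $n\tr(\rho\log M)$ and variance at most $\sum_i\mathbb E Y_i^2=n\tr(\rho(\log M)^2)$. As $x(\log x)^2\le2$ on $(0,1]$, Chebyshev's inequality gives
\begin{align*}
\|\eins-P\|_\omega^2\le2dn/u^2,\qquad\|\eins-Q'\|_\omega^2\le\|\eins-Q\|_\omega^2\le\|\log\sigma\|^2\,n/u^2.
\end{align*}
Now apply the triangle inequality to $B=BQ'P+BQ'(\eins-P)+B(\eins-Q')$.
\end{proof}

The set $\cs(\mathbb C^d)$ is a convex body in a real affine space of dimension $d^2-1$. Let $\mu$ be Lebesgue measure on it, normalized to total mass one, and set
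\begin{align*}
\Omega:=\int\tau^{\otimes n}\,d\mu(\tau).
\end{align*}

\begin{lemma}\label{lem:mix}
$\Omega\ge(n+1)^{-d^2}\rho^{\otimes n}$ for every $\rho\in\cs(\mathbb C^d)$.
\end{lemma}
\begin{proof}
Let $\eta=1/(n+1)$. The set of states $(1-\eta)\rho+\eta\,\cs(\mathbb C^d)$ has measure $\eta^{d^2-1}$. Each $\tau$ in it satisfies $\tau^{\otimes n}\ge(1-\eta)^n\rho^{\otimes n}$, and $(1-\eta)^n\ge1-n\eta=\eta$.
\end{proof}

\section{Main Results}\label{sec:results}
The first statement is the direct part. We allow $\tr\sigma\ne1$, which will be convenient for passing to singular states.

\begin{theorem}\label{thm:direct}
Let $\sigma$ be a positive definite operator on $\mathbb C^d$, $n\in\mathbb N$ and $r\in\mathbb R$. Define
\begin{align*}
Q_k:=\{\sigma^{\otimes n}\le2^{-k}\},\qquad X:=\sum_{k\in\mathbb Z}2^k\,Q_k\Omega Q_k,\qquad T:=\{X>2^r\}.
\end{align*}
Then $\tr(T\sigma^{\otimes n})\le2^{1-r}$. Moreover, for every product state $\omega$ with average $\rho$ and every $u>0$,
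\begin{align}\label{eq:direct}
\sqrt{1-\tr(T\omega)}\le\sqrt{(n+1)^{d^2}\,2^{\,r+1+2u-nD(\rho\|\sigma)}}+c_\sigma\sqrt n/u.
\end{align}
\end{theorem}

\begin{remark}
The series converges because $Q_k=0$ for large $k$. The test $T$ depends only on $\sigma$, $n$ and $r$. It is a projection onto a permutation-invariant subspace, the kind of test considered in \cite{noe}, but we never use this fact.
\end{remark}

The second statement is the strong converse of Stein's Lemma.

\begin{theorem}\label{thm:converse}
Let $\rho,\sigma\in\cs(\mathbb C^d)$ with $\supp\rho\subset\supp\sigma$. For all $n\in\mathbb N$, $u>0$ and $0\le A\le\eins$,
\begin{align}\label{eq:converse}
\sqrt{\tr(A\rho^{\otimes n})}\le\sqrt{2^{\,nD(\rho\|\sigma)+2u}\,\tr(A\sigma^{\otimes n})}+c_\sigma\sqrt n/u.
\end{align}
\end{theorem}

Choosing $u$ and $r$ turns these into bounds on $\beta_{n,\nu}$.

\begin{corollary}\label{cor}
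In either case of Theorem \ref{thm:main}, let $D_*:=\inf_{\rho\in\overline K}D(\rho\|\sigma)$. For all $n\in\mathbb N$ and $\nu\in(0,1)$,
\begin{align}\label{eq:lower}
\log\beta_{n,\nu}(\Delta,\sigma)\ge-nD_*-4c_\sigma\sqrt{\frac n{1-\nu}}-\log\frac4{1-\nu}.
\end{align}
If $\sigma$ is positive definite (of any trace, with $\beta_{n,\nu}$ still defined by \eqref{eq:beta}), then
\begin{align}\label{eq:upper}
\log\beta_{n,\nu}(\Delta,\sigma)\le-nD_*+4c_\sigma\sqrt{\frac n\nu}+d^2\log(n+1)+\log\frac{16}\nu.
\end{align}
\end{corollary}

\begin{remark}
For invertible $\sigma$ the convergence in \eqref{eq:main} thus has rate $O(n^{-1/2})$, with a constant independent of $\mathfrak S$. The error term given in \cite{noe} for case (ii) with infinite $\mathfrak S$ decays no faster than $n^{-1/(4d^2)}$.
\end{remark}

\section{Proofs}\label{sec:proofs}
\begin{proof}[Proof of Theorem \ref{thm:direct}]
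\emph{Type two error.} For every $x>0$ we have $\sum_{k:\,2^kx\le1}2^kx\le2$. Hence $\sum_k2^kQ_k\sigma^{\otimes n}Q_k\le2\cdot\eins$, and so $\tr(X\sigma^{\otimes n})\le2\tr\Omega=2$. The claim follows from $T\le2^{-r}X$.

\emph{Type one error.} Take $a,b,P,Q$ from Section \ref{sec:prelim} and let $k:=\lfloor b-u\rfloor$, so that $Q_k\ge Q$. Keep only the $k$-th term of $X$, and use Lemma \ref{lem:mix} and $\rho^{\otimes n}\ge2^{-a-u}P$. This gives
\begin{align*}
X\ \ge\ 2^kQ_k\Omega Q_k\ \ge\ (n+1)^{-d^2}\,2^{\,b-a-2u-1}\,Q_kPQ_k.
\end{align*}
The projection $E:=\eins-T$ satisfies $\|EXE\|\le2^r$. Therefore
\begin{align}\label{eq:key}
\|EQ_kP\|^2=\|EQ_kPQ_kE\|\le(n+1)^{d^2}\,2^{\,r+1+2u-(b-a)}.
\end{align}
By Lemma \ref{lem:typ}, $\|E\|_\omega\le\|EQ_kP\|+c_\sigma\sqrt n/u$, and \eqref{eq:direct} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Let $\omega=\rho^{\otimes n}$. By \eqref{eq:PQ} we have $Q\le2^{b+u}\sigma^{\otimes n}$ and $\|P\omega^{1/2}\|^2\le2^{-a+u}$. Thus
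\begin{align*}
\|A^{1/2}QP\|_\omega^2\le\|A^{1/2}Q\|_2^2\,\|P\omega^{1/2}\|^2\le2^{-a+u}\tr(AQ)\le2^{\,b-a+2u}\tr(A\sigma^{\otimes n}).
\end{align*}
Apply Lemma \ref{lem:typ} with $B=A^{1/2}$ and $Q'=Q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
\emph{Lower bound.} Let $A$ be admissible in \eqref{eq:beta}. If $\rho\in K$, then $\rho^{\otimes n}$ is a convex combination of elements of $\mathfrak S_n$; in case (ii) this is seen by expanding $(\sum_jp_j\rho_j)^{\otimes n}$. So $\tr(A\rho^{\otimes n})\ge1-\nu$ on $K$, and by continuity on $\overline K$. For each $\rho\in\overline K$ with $D(\rho\|\sigma)<\infty$, inequality \eqref{eq:converse} with $u=2c_\sigma\sqrt{n/(1-\nu)}$ yields
\begin{align*}
\tr(A\sigma^{\otimes n})\ge\tfrac{1-\nu}4\,2^{-nD(\rho\|\sigma)-2u}.
\end{align*}
Taking the supremum over these $\rho$ gives \eqref{eq:lower}. If there is no such $\rho$, then \eqref{eq:lower} is trivial.

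\emph{Upper bound.} In Theorem \ref{thm:direct} choose
\begin{align*}
u=2c_\sigma\sqrt{n/\nu},\qquad r=nD_*-2u-d^2\log(n+1)-\log(8/\nu).
\end{align*}
Every $\omega\in\mathfrak S_n$ is a product state with average in $K$, so both terms on the right of \eqref{eq:direct} are at most $\sqrt\nu/2$. Hence $T$ is admissible and $\log\beta_{n,\nu}(\Delta,\sigma)\le1-r$, which is \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For invertible $\sigma$, divide \eqref{eq:lower} and \eqref{eq:upper} by $n$ and let $n\to\infty$.

For singular $\sigma$ only the upper bound is missing. Let $R<D_*$ be real and put $\sigma_\eta:=\sigma+\eta\eins$ for $\eta>0$. The functions $D(\cdot\|\sigma_\eta)$ are continuous and increase pointwise to $D(\cdot\|\sigma)$ as $\eta\downarrow0$. So the nested open sets $\{\rho:D(\rho\|\sigma_\eta)>R\}$ cover the compact set $\overline K$, and one of them contains it. For that $\eta$, the inequality $\sigma^{\otimes n}\le\sigma_\eta^{\otimes n}$ and \eqref{eq:upper} give
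\begin{align*}
\limsup_{n\to\infty}\frac1n\log\beta_{n,\nu}(\Delta,\sigma)\le\limsup_{n\to\infty}\frac1n\log\beta_{n,\nu}(\Delta,\sigma_\eta)\le-R.
\end{align*}
Letting $R\uparrow D_*$ proves \eqref{eq:main}, also when $D_*=\infty$.

Finally, $D(\cdot\|\sigma)$ is continuous if $\sigma$ is invertible, and $K$ is compact if $\mathfrak S$ is closed. In both situations the infima over $K$ and $\overline K$ agree.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} does not need it, but for invertible $\sigma$ our test also has exponentially small type one error at rates below the optimum, as the tests of \cite{noe} do. Let $r=nR$, let $\eps>0$, and let $\omega$ be a product state whose average satisfies $D(\rho\|\sigma)\ge R+4\eps$. Put $u=n\eps$ and $\tau=2^{-\eps}\rho+(1-2^{-\eps})\eins/d$. Repeat the proof of Theorem \ref{thm:direct} with $a=-n\tr(\rho\log\tau)$ and with $P$ built from $\tau^{\otimes n}$. This increases $a$ by at most $n\eps$, so \eqref{eq:key} is at most $2(n+1)^{d^2}2^{-n\eps}$. The independent variables in the proof of Lemma \ref{lem:typ} now obey $|Y_i|\le L$ for a constant $L=L(d,\sigma,\eps)$. Hoeffding's inequality \cite{hoe} bounds the probability that their sum deviates from its mean by more than $u$ by $2e^{-u^2/(2nL^2)}=2e^{-n\eps^2/(2L^2)}$, and this replaces the two Chebyshev bounds.
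\end{remark}

\section{Example}\label{sec:example}
The closure in \eqref{eq:main} is needed already for commuting qubit states. Let
\begin{align*}
\sigma=|0\rangle\langle0|,\qquad\mathfrak S=\{(1-p)|0\rangle\langle0|+p|1\rangle\langle1|:\ 0<p\le1\}.
\end{align*}
The set $\mathfrak S$ is convex, so $K=\mathfrak S$ in both cases. None of its elements is supported in $\supp\sigma$, and hence $\inf_{\rho\in K}D(\rho\|\sigma)=\infty$. However, letting $p\to0$ at fixed $n$ shows that every admissible $A$ satisfies $\tr(A\sigma^{\otimes n})\ge1-\nu$. The limit in \eqref{eq:main} is therefore $0$. This agrees with Theorem \ref{thm:main}, because $\sigma\in\overline K$.

\medskip\noindent
\emph{Conclusion.}
Both error exponents follow from one mixture likelihood ratio and the inequalities of Markov and Chebyshev. The other results of \cite{noe}, on its particular representation-theoretic measurement, on Kostka numbers and on tests that accept all i.i.d.\ states, are not needed for this and are not reproved here.

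\end{document}
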